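# A One-Sum Proof of the Chan–Darwiche Bound on Belief Change

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Chan and Darwiche that their distance measure tightly bounds the change in all conditional odds. The proof sums one inequality over pairs of worlds, and obtains tightness by keeping a single pair. It covers zero probabilities and infinite distances. We compare it with the original proof and with the shortest earlier argument known to us. The saving over the latter is small: one summation in place of two. We then give a proof of the sharp bound on KL–divergence that needs no induction or optimization. Finally, we recover the optimality of Jeffrey's rule and of the proportional scheme from one corollary.

*Key words:* probabilistic reasoning, odds ratio, Hilbert's projective metric, belief revision

## 1 Introduction

This paper simplifies the proof of the main theorem of Chan and Darwiche [3, Theorem 2.2]. The theorem concerns an old state of belief $Pr$ and a new one $Pr'$. It says that the largest factor by which any conditional odds change is exactly $e^{D(Pr,Pr')}$, where $D$ is a distance computed from the probabilities of individual worlds.

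Our starting point is that odds compare two events, so it is natural to work with two worlds at a time. Once denominators are cleared, the distance supplies an inequality for each pair of worlds, and the theorem asks for the same inequality for a pair of events. Both sides are additive in each member of the pair, so it only remains to add.

The ingredients are classical. The distance is Hilbert's projective metric [2,4]. Its pairwise form appears in work on density ratio classes [5,12] and differential privacy [6], and is expressed through Bayes factors in [3, Section 3.2]; see also Wagner [11]. Summing a cross-multiplied inequality over two sets is a familiar device for the likelihood ratio order [9]. What we offer is an economical arrangement of these ideas. The theorems are not new, and none of the cited results is assumed in our proofs.

Appendix A contains the complete proofs.

## 2 The distance measure and its bound

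We work with a finite set of worlds and identify events with sets of worlds. Nothing changes for a countable set on which the extrema below exist. As in [3], we set $0/0=\infty/\infty=1$. Other quotients involving $0$ or $\infty$ have their usual values in $[0,\infty]$.

**Definition 2.1** *For distributions $Pr$ and $Pr'$, write $r(w)=Pr'(w)/Pr(w)$. Their Chan–Darwiche distance is*

$$D(Pr,Pr')=\ln\max_w r(w)-\ln\min_w r(w).$$

Both distributions have total mass one, so $\min r\le 1\le\max r$, and both inequalities are strict unless $Pr=Pr'$.

When $\beta$ has positive probability under both distributions, we write $O(\alpha\mid\beta)=Pr(\alpha\mid\beta)/Pr(\overline\alpha\mid\beta)$ for the old odds and $O'(\alpha\mid\beta)$ for the new odds.

**Theorem 2.1 (Chan and Darwiche)** *Put $k=e^{D(Pr,Pr')}\in[1,\infty]$. For all events $\alpha,\beta$ with $Pr(\beta)>0$ and $Pr'(\beta)>0$,*

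$$\frac1k\le\frac{O'(\alpha\mid\beta)}{O(\alpha\mid\beta)}\le k.$$

*Moreover, whatever $Pr$ and $Pr'$ are, some such $\alpha,\beta$ satisfy*

$$\frac{O'(\alpha\mid\beta)}{O(\alpha\mid\beta)}=k,\qquad \frac{O'(\overline\alpha\mid\beta)}{O(\overline\alpha\mid\beta)}=\frac1k.$$

The proof uses the usual cross-product form of an odds ratio. With $A=\alpha\cap\beta$ and $B=\overline\alpha\cap\beta$,

$$\frac{O'(\alpha\mid\beta)}{O(\alpha\mid\beta)}=\frac{Pr'(A)/Pr'(B)}{Pr(A)/Pr(B)}=\frac{Pr'(A)\,Pr(B)}{Pr(A)\,Pr'(B)}.\tag{1}$$

This remains valid for infinite odds. Both sides are $0$ if $Pr(B)=0<Pr'(B)$, both are $\infty$ if $Pr'(B)=0<Pr(B)$, and both are $1$ if $Pr(B)=Pr'(B)=0$.

In the last quotient, the numerator and denominator are sums over the *same* index set $A\times B$. They can therefore be compared term by term.

**Example 2.1** *Take $Pr=(.5,.25,.25)$ and $Pr'=(.5,.3,.2)$, as in [3, Example 3.1], so that $k=1.5$. For $A=\{w_1,w_2\}$ and $B=\{w_3\}$ there are two pairs, and (1) reads*

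$$\frac{.125+.075}{.100+.050}=\frac43.$$

*Each term above the line is at most $1.5$ times the term below it. Keeping only the pair $(w_2,w_3)$ gives $.075/.050=k$.*

## 3 Comparisons with existing proofs

The proof in [3] expands the odds ratio into four sums and replaces $r(w)$ by its extreme values, once for each side of the bound. Its tightness calculation is written for distributions with the same support.

The shortest earlier argument we know is the standard one for Hilbert's metric; compare [4, Equations 16 and 17]. One summation gives $Pr'(A)\le(\max r)Pr(A)$, and a second gives $Pr'(B)\ge(\min r)Pr(B)$. The two estimates are then combined, and symmetry gives the lower bound.

Our proof has no intermediate estimates for $A$ and $B$. The result of its one summation is already the desired bound. We stress that this is a modest gain, obtained by reordering an argument that was already only a few lines long. We do not have a proof that rests on a different principle.

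The next example suggests why little more can be removed. Our summation amounts to the mediant inequality, which says that a quotient of sums is at most the largest quotient of corresponding terms. Any proof of Theorem 2.1 also proves that inequality.

**Example 3.1** *Given positive numbers $a_i,b_i$ for $1\le i\le n$, let $m$ and $M$ be the least and greatest of the quotients $a_i/b_i$. Add $a_0=m$ and $b_0=1$, and take $Pr'$ proportional to $(a_i)$ and $Pr$ proportional to $(b_i)$. Then $k=M/m$. For $\alpha=\{1,\dots,n\}$ and $\beta=\{0,\dots,n\}$, the upper bound of Theorem 2.1, multiplied by $m$, is*

$$\frac{a_1+\dots+a_n}{b_1+\dots+b_n}\le M.$$

### 3.1 The bound on KL–divergence

There is more to be saved in [3, Theorem 3.4], which has the longest proof in that paper. It bounds the divergence $KL(Pr,Pr')=-\sum_w Pr(w)\ln r(w)$ in terms of the distance.

**Theorem 3.1 (Chan and Darwiche)** *Suppose $d=D(Pr,Pr')$ is positive and finite, and put $c=d/(e^d-1)$. Then*

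$$KL(Pr,Pr')\le c-1-\ln c.$$

For $d=\infty$ the bound is read as $\infty$ and holds trivially.

The original proof uses two inductive lemmas, a three-way partition of the worlds, and two maximizations. A shorter known route bounds a convex function by its chord, as in Binette [1, Lemma 4 and Corollary 2], and then maximizes over the position of the interval $[\min r,\max r]$. The inequality is also a form of Specht's reverse arithmetic–geometric mean inequality [10], and its constant occurs in differential privacy [8, Theorem 24].

Our proof observes that $x-1-\ln x$ takes equal values at $c$ and $ce^d$, and rescales $r$ into that interval. This explains the constant and leaves nothing to maximize. The argument is the classical chord-and-tangent method [7], normalized so that one function supplies both estimates.

## 4 Applications to belief revision and sensitivity analysis

Let $\gamma_1,\dots,\gamma_n$ partition the worlds, and put $p_i=Pr(\gamma_i)$. Given target probabilities $q_i$, with $q_i=0$ whenever $p_i=0$, *Jeffrey's rule* sets $Pr'(w)=Pr(w)\,q_i/p_i$ for $w\in\gamma_i$.

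Theorem 2.1 describes the distance as a maximum over events, and passing to a partition leaves fewer events to choose from. This gives the following form of [3, Theorems 5.1 and 5.2].

**Corollary 4.1** *Every distribution $Pr'$ with $Pr'(\gamma_i)=q_i$ for all $i$ satisfies $D(Pr,Pr')\ge D(p,q)$. Jeffrey's rule attains equality.*

In sensitivity analysis, one changes a parameter $\theta_{x\mid\mathbf u}$ of a belief network and must adjust the parameters of the other values of $X$. The *proportional scheme* multiplies these by a common factor. For $0<\theta_{x\mid\mathbf u}<1$, this is Jeffrey's rule for the partition into $x$ and its complement. It therefore minimizes the distance between the old and new distributions of $X$ given $\mathbf u$, as shown in [3, Theorem 4.2]. If $\theta_{x\mid\mathbf u}$ is $0$ or $1$, any change to it alters the support, and all schemes give infinite distance.

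## 5 Conclusion

We obtained the Chan–Darwiche bound by summing one inequality over pairs of worlds, and its tightness by taking a single pair. The proof applies to all pairs of distributions. It is shorter than the original, and it improves on the standard argument only by merging two estimates into one. We also derived the bound on KL–divergence by a rescaling, and deduced two optimality results from the tight bound.

## A Proofs

**Proof of Theorem 2.1** Replacing $\alpha$ by $\overline\alpha$ inverts the quotient (1), so it suffices to prove the upper bound and attain it.

The bound is trivial if $k=\infty$. Otherwise $r$ is finite, so $r(w)Pr(w)=Pr'(w)$ for every $w$. Multiply $r(u)\le k\,r(v)$ by $Pr(u)Pr(v)$ and sum over $(u,v)\in A\times B$:

$$Pr'(A)\,Pr(B)\le k\,Pr(A)\,Pr'(B).$$

By (1), this is the upper bound. (If the right side vanishes, so does the left, and the quotient is $1\le k$.)

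If $Pr=Pr'$, every odds ratio equals $1=k$. Otherwise let $u$ maximize $r$ and $v$ minimize it, and take $\alpha=\{u\}$ and $\beta=\{u,v\}$. Since $Pr'(u)>Pr(u)$ and $Pr(v)>Pr'(v)$, the event $\beta$ has positive probability under both distributions, and (1) equals

$$\frac{Pr'(u)}{Pr(u)}\cdot\frac{Pr(v)}{Pr'(v)}=k.$$

Both factors lie in $(1,\infty]$, so this includes the case $k=\infty$. □

**Proof of Theorem 3.1** The function $g(x)=x-1-\ln x$ is convex and nonnegative on $(0,\infty)$. Since $ce^d-c=d$, we have $g(ce^d)=g(c)$, and hence $g\le g(c)$ on $[c,ce^d]$. With $t=c/\min r$, every value $t\,r(w)$ lies in this interval. Using $\sum_w Pr(w)r(w)=1$, we get

$$g(c)\ \ge\ \sum_w Pr(w)\,g\big(t\,r(w)\big)\ =\ g(t)+KL(Pr,Pr')\ \ge\ KL(Pr,Pr').\quad\square$$

**Proof of Corollary 4.1** Tightness in Theorem 2.1, applied to $p$ and $q$, gives events $\alpha,\beta$ that are unions of the $\gamma_i$ and have odds ratio $e^{D(p,q)}$. They have the same odds ratio under $Pr$ and $Pr'$, so the upper bound gives $D(p,q)\le D(Pr,Pr')$.

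Under Jeffrey's rule, each $r(w)$ equals either some $q_i/p_i$ or $1$. It therefore lies between $\min_i q_i/p_i$ and $\max_i q_i/p_i$, which gives the reverse inequality. □
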